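# When is a general self-normalized sum asymptotically standard normal?

Claude

*Autonomous unpublished manuscript*

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be i.i.d. random vectors with $\mathbb P(Y\ne0)>0$, and let $Z$ be an independent standard normal variable. Without moment assumptions, we prove that $\sum_{i=1}^nX_i/(\sum_{i=1}^nY_i^2)^{1/2}$ is asymptotically standard normal if and only if the characteristic functions of $X/(Y^2+r^2)^{1/2}$ and $ZY/(Y^2+r^2)^{1/2}$ differ at each point by $o(\mathbb E\{Y^2/(Y^2+r^2)\})$ as $r\to\infty$. This extends the theorem of Giné, Götze and Mason from $Y=X$ to arbitrary pairs. We also give a criterion for convergence to any prescribed law. It is always sufficient, and it is necessary when that law is sub-Gaussian.

*Keywords:* General self-normalized sum; domain of attraction; mixed normality; Tauberian theorem

## 1. Introduction

This paper determines which i.i.d. pairs make the general self-normalized sum $\sum X_i/(\sum Y_i^2)^{1/2}$ asymptotically standard normal. Gao et al. (2022) proved a Cramér-type moderate deviation theorem for such sums. Liu et al. (manuscript) study their non-linear perturbations, following Shao and Zhou (2016). The results for pairs assume centering, matching second moments, finite third moments, and an exponential moment involving $X^2/(Y^2+c_0\mathbb EY^2)$. They do not say when the normal approximation is valid even at fixed points. We show that the same ratio decides this question, once $c_0\mathbb EY^2$ is replaced by a parameter $r^2\to\infty$.

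For $Y=X$ the question goes back to Logan et al. (1973). Giné et al. (1997) proved that a standard normal limit occurs exactly when $X$ is centered and in the domain of attraction of the normal law. Chistyakov and Götze (2004) found all the limit laws. Recently Li et al. (2026), completing work of Shao (2018), treated independent arrays with $Y=X$. They showed that a standard normal limit forces negligible summands and an asymptotically constant normalizer. Sums with independent random weights, normalized by the sum of the weights, are the subject of the conjecture of Breiman (1965); see Mason and Zinn (2005), Kevei and Mason (2016) and Lenzi (2026). We know of no earlier characterization that allows an arbitrary joint law of $(X,Y)$.

For pairs, the answer must take a different form. If $X=ZY$, the statistic is exactly normal whenever its denominator is nonzero, however heavy the tails of $Y$. A single summand may then dominate, and a deterministic normalization need not exist. Our theorem says that every pair with a standard normal limit imitates this Gaussian variance mixture, in a precise asymptotic sense.

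The proof writes negative powers of the normalizer as Laplace integrals. This device is familiar from Logan et al. (1973), Fuchs et al. (2001) and Mason and Zinn (2005). Our preliminary bound adds one large observation to the sample, much as in Li et al. (2026, Lemma 3.1). The new step is a Tauberian induction over all moments of the ratio, which requires no regularity of the tails of $Y$.

## 2. Main Results

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be i.i.d. with $\mathbb P(Y\neq0)>0$, and put
$$S_n=\sum_{i=1}^nX_i,\qquad V_n^2=\sum_{i=1}^nY_i^2,\qquad T_n=S_n/V_n,$$
with $T_n=0$ when $V_n=0$. Let $Z\sim N(0,1)$ be independent of everything else. For $r>0$ define
$$\zeta_r=\frac{X}{(Y^2+r^2)^{1/2}},\qquad \eta_r=\frac{Y^2}{Y^2+r^2},\qquad g(r)=\mathbb E\eta_r .$$
Let $\mathcal F$ be the class of bounded continuous complex functions on $\mathbb R\times[0,1]$ such that, for some constants $\alpha,\beta,\gamma$,
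$$f(x,y)=f(0,0)+\alpha x+\beta x^2+\gamma y+o(x^2+y)\quad\text{as }(x,y)\to(0,0).$$

**Theorem 2.1.** *The following statements are equivalent.*

(a) $T_n\xrightarrow{d}N(0,1)$.

(b) *For every real $\theta$,*
$$\mathbb Ee^{i\theta\zeta_r}-\mathbb Ee^{-\theta^2\eta_r/2}=o(g(r))\quad\text{as }r\to\infty. \tag{2.1}$$

(c) *For every $f\in\mathcal F$,*
$$\mathbb Ef(\zeta_r,\eta_r)-\mathbb Ef(Z\sqrt{\eta_r},\eta_r)=o(g(r))\quad\text{as }r\to\infty. \tag{2.2}$$

The next theorem concerns other limit laws.

**Theorem 2.2.** *Let $T$ be a real random variable. Suppose that, for some $\theta_0>0$,*
$$\lim_{s\downarrow0}\frac{A_\theta(s)}{\psi_\theta(s)}=\kappa(\theta)\quad\text{for every }|\theta|\le\theta_0, \tag{2.3}$$
*where*
$$\psi_\theta(s)=1-\mathbb Ee^{i\theta sX-s^2Y^2},\qquad A_\theta(s)=\int_0^s2u\,\mathbb E\big(Y^2e^{i\theta uX-u^2Y^2}\big)\,du,$$
$$\kappa(\theta)=\mathbb E\int_0^\infty2ue^{i\theta uT-u^2}du .$$
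*Then $T_n\xrightarrow{d}T$. Conversely, if $T_n\xrightarrow{d}T$ and $\mathbb Ee^{cT^2}<\infty$ for some $c>0$, then (2.3) holds for some $\theta_0>0$.*

We do not know whether the sub-Gaussian assumption in the converse can be removed.

Theorem 2.1 has three consequences. The first says that normality of the ratio forces it to be independent of the normalizer in every joint limit.

**Corollary 2.1.** *Suppose that $T_n\xrightarrow{d}N(0,1)$, and that $(S_n/d_n,V_n/d_n)\xrightarrow{d}(U_1,U_2)$ along a subsequence for some constants $d_n>0$. Then $(U_1,U_2)\overset{d}{=}(ZU_2,U_2)$, with $Z$ independent of $U_2$.*

Write $\ell_Y(r)=\mathbb E(Y^2;|Y|\le r)$, and define $\ell_X$ in the same way. We write $Y\in\mathrm{DAN}$ if $r^2\mathbb P(|Y|>r)=o(\ell_Y(r))$. This is the domain of attraction of the normal law, with nonzero constants included.

**Corollary 2.2.** *Suppose that $\mathbb P(Y\ne0,\ X/|Y|\in I)=0$ for some nonempty open interval $I$. Then $T_n\xrightarrow{d}N(0,1)$ if and only if $Y\in\mathrm{DAN}$, $\mathbb EX=0$ and $\ell_X(r)/\ell_Y(r)\to1$.*

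This covers every pair with $|X|\le C|Y|$. The case $Y=X$ is the theorem of Giné et al. (1997).

**Corollary 2.3.** *Let $X=\xi Y$, where $Y\ge0$ and $\xi$ is independent of $Y$. Then $T_n\xrightarrow{d}N(0,1)$ if and only if either $\xi\sim N(0,1)$, or $\mathbb E\xi=0$, $\mathbb E\xi^2=1$ and $Y\in\mathrm{DAN}$.*

**Remark 2.1.** By Slutsky's lemma, both theorems hold for the non-linear statistic $(S_n+D_{1n})/\{V_n(1+D_{2n})^{1/2}\}$ whenever $D_{1n}/V_n\to0$ and $D_{2n}\to0$ in probability.

**Remark 2.2.** In (a), convergence along a geometric subsequence is not enough, however close its ratio is to one. Let $U$ be uniform on $(0,1)$, $Y=e^{1/U}$ and $X=\xi Y$. Fix $\omega>0$, and given $U=u$ let $\xi$ have density
$$\phi(x)\{1+\operatorname{sgn}(x)\cos(\omega\log u)\},$$
where $\phi$ is the standard normal density.

Let $J$ be the index of the smallest of $U_1,\ldots,U_n$. Then $n\max_{i\ne J}Y_i/Y_J\to0$ in probability and $\sum_{i\le n}|\xi_i|=O_{\mathbb P}(n)$. Hence $T_n-\xi_J\to0$ in probability. The density of $\xi_J$ is $\phi(x)\{1+c_n\operatorname{sgn}(x)\}$, where
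$$c_n=\mathbb E\cos(\omega\log U_J)=\operatorname{Re}\{\Gamma(1+i\omega)n^{-i\omega}\}+o(1).$$
Thus $T_{n_k}\xrightarrow{d}N(0,1)$ along a sequence with $n_{k+1}/n_k\to e^{\pi/\omega}$, although $T_n$ does not converge.

## 3. Proofs

Write $W=Y^2$ and $\Lambda(s)=\mathbb E(1-e^{-s^2W})$. The functions $g$ and $\Lambda$ are continuous and strictly monotone, and $g(\infty)=\Lambda(0)=0$. For $q\ge1$,
$$g(1/s)\le\Lambda(s)\le2g(1/s),\qquad g(r/q)\le q^2g(r),\qquad\Lambda(qs)\le q^2\Lambda(s), \tag{3.1}$$
$$s\Lambda'(s)=2\mathbb E(s^2We^{-s^2W})\le2\Lambda(s),\qquad \Lambda(qs)\le\Lambda(s)+q^2s\Lambda'(s). \tag{3.2}$$
Constants $C,c$ may change from line to line and never depend on $n$, $r$ or $s$. The constant $C_0$ is also independent of the moment order $k$.

We say that *condition (H)* holds if there are $C,c>0$ such that
$$\mathbb E\min(1,\zeta_r^2)+|\mathbb E(\zeta_r;|\zeta_r|\le1)|\le Cg(r)\quad\text{for all large }r, \tag{3.3}$$
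$$\limsup_{r\to\infty}\mathbb P(|\zeta_r|>K)/g(r)\le Ce^{-cK^2}\quad\text{for all }K\ge1. \tag{3.4}$$
Fix an arbitrary sequence $r_n\to\infty$, and put $t_n=1/g(r_n)$. It suffices to prove each limit relation in $r$ along this sequence.

**Lemma 3.1.** *Assume (H). There are $\rho_n\to\infty$, with $K_n:=t_ng(\rho_n)\to\infty$, such that*
$$\tilde X=X\mathbf 1\{|\zeta_{\rho_n}|\le K_n\},\qquad\tilde\zeta_r=\tilde X/(W+r^2)^{1/2}$$
*satisfy $t_n\mathbb P(\tilde X\ne X)\to0$. Moreover, for large $n$, all $r\ge\rho_n$ and all $k\ge2$,*
$$\mathbb E|\tilde\zeta_r|^k\le(C_0k)^{k/2}g(r),\qquad t_n|\mathbb E\tilde\zeta_r|\le C\{1+t_ng(r)\}. \tag{3.5}$$

**Proof.** For each integer $K$, choose $R_K\ge K$ such that, for $r\ge R_K$, (3.3) holds and
$$\mathbb P(|\zeta_r|>j)\le2Ce^{-cj^2}g(r),\qquad j=1,\ldots,K.$$
Let integers $K_n\to\infty$ so slowly that $K_n\le t_ng(R_{K_n})$. Define $\rho_n\ge R_{K_n}$ by $t_ng(\rho_n)=K_n$. Then $t_n\mathbb P(\tilde X\ne X)\le2CK_ne^{-cK_n^2}\to0$.

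For $r\ge\rho_n$ we have $|\tilde\zeta_r|\le\min(|\zeta_r|,K_n)$. Therefore
$$\mathbb E|\tilde\zeta_r|^k\le\mathbb E\min(1,\zeta_r^2)+\sum_{j=1}^{K_n}(j+1)^k\mathbb P(|\zeta_r|>j),$$
which gives the first bound. The second follows from
$$|\tilde\zeta_r-\zeta_r\mathbf 1\{|\zeta_r|\le1\}|\le\tilde\zeta_r^2+\mathbf 1\{\tilde X\ne X\}.\qquad\square$$

By (3.1), for each fixed $u>0$ we have $ur_n\ge\rho_n$ when $n$ is large.

Next let $T$ be sub-Gaussian, that is, $\mathbb Ee^{cT^2}<\infty$ for some $c>0$. The function
$$h(z)=\mathbb E\int_0^\infty(e^{zuT}-1)e^{-u^2}\frac{du}u=\sum_{k\ge1}\tfrac12\Gamma(k/2)\,\mathbb ET^k\,\frac{z^k}{k!}$$
is analytic near zero. Integration by parts gives $1+i\theta h'(i\theta)=\kappa(\theta)$. Define polynomials $Q_k$ by
$$\exp\{w(1-e^{-2h(z)})\}=\sum_{k\ge0}Q_k(w)\frac{z^k}{k!}.$$
For $k\ge1$, $Q_k$ has degree at most $k$ and $Q_k(0)=0$. Frullani's integral gives
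$$\int_0^\infty\{\exp(-u^2e^{-2h(z)})-e^{-u^2}\}\frac{du}u=h(z).$$
Comparing coefficients, we obtain
$$\int_0^\infty Q_k(u^2)e^{-u^2}\frac{du}u=\tfrac12\Gamma(k/2)\,\mathbb ET^k,\qquad k\ge1. \tag{3.6}$$
When $T=Z$, we have $e^{-2h(z)}=1-z^2/2$, and so $Q_k(w)=w^{k/2}\mathbb EZ^k$.

Suppressing the dependence on $n$, put
$$v(s)=t_n\Lambda(s),\qquad a_k(s)=t_n\mathbb E\{(s\tilde X)^ke^{-s^2W}\},\qquad a_k^*(s)=t_n\mathbb E\{Q_k(s^2W)e^{-s^2W}\},$$
$$b_k=a_k-a_k^*,\qquad B_k(s)=\int_0^sb_k(u)\frac{du}u .$$
Let $s_n=1/\rho_n$. By (3.1), $v(s_n)\ge K_n\to\infty$ and $1\le v(1/r_n)\le2$.

**Lemma 3.2.** *Assume (H), and let $a$ denote either $a_k$ or $a_k^*$. Statements (i)–(iii) hold for large $n$.*

(i) *For all $k\ge1$ and $s\le s_n$,*
$$|a(s)|+\int_0^s|a(u)|\frac{du}u\le(C_0k)^k\{1+v(s)\}.$$

(ii) *For fixed $k$, $|a(u/r_n)|\le Cu^{2k+1}$ for $u\ge1$.*

(iii) *For fixed $k$ and $L$, $|a(qs)-a(s)|\le C\sqrt{q-1}$ whenever $1\le q\le2$ and $v(s)\le L$.*

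(iv) *For fixed $k$ and $L$,*
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\ \sup\int_\sigma^\tau|a(s)|\frac{ds}s=0,$$
*where the supremum is over $0\le\sigma<\tau$ with $v(\tau)\le L$ and $v(\tau)-v(\sigma)\le\delta$.*

The theorems follow from this lemma and three propositions, all of which are proved below.

**Proposition 3.1.** *Condition (2.3) implies $T_n\xrightarrow{d}T$.*

**Proposition 3.2.** *If $T_n\xrightarrow{d}T$ and $T$ is sub-Gaussian, then (H) holds.*

**Proposition 3.3.** *If $T_n\xrightarrow{d}T$ and $T$ is sub-Gaussian, then for every $k\ge1$ and $L>0$,*
$$\sup_{s:\,v(s)\le L}\{|b_k(s)|+|B_k(s)|\}\to0. \tag{3.7}$$

**Proof of Theorem 2.2.** Sufficiency is Proposition 3.1. For necessity, take $s=1/r_n$ and $z=i\theta$. Replacing $X$ by $\tilde X$ changes each of $\psi_\theta(s)$ and $A_\theta(s)$ by at most $2\mathbb P(\tilde X\ne X)=o(1/t_n)$. Also,
$$\int_0^s2uWe^{zu\tilde X-u^2W}du=1-e^{zs\tilde X-s^2W}+\int_0^sz\tilde Xe^{zu\tilde X-u^2W}du .$$
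Expanding in $z$ gives
$$t_n\psi_\theta(s)=v(s)-\sum_{k\ge1}a_k(s)\frac{z^k}{k!}+o(1),$$
$$t_n\{A_\theta(s)-\psi_\theta(s)\}=\sum_{k\ge1}\frac{kz^k}{k!}\int_0^sa_k(u)\frac{du}u+o(1).$$
The expansion is legitimate because $|\tilde X|\le K_n(W+\rho_n^2)^{1/2}$.

For small $|\theta|$, Lemma 3.2(i) dominates both series, and their versions with $a_k^*$, by a summable sequence independent of $n$. By (3.7), we may therefore replace every $a_k$ by $a_k^*$ at a cost of $o(1)$. The first expression then becomes
$$\psi^*:=t_n\mathbb E\{1-\exp(-s^2We^{-2h(z)})\},$$
and the second becomes
$$t_n\mathbb E\int_0^sz\frac{\partial}{\partial z}\exp(-u^2We^{-2h(z)})\frac{du}u=zh'(z)\psi^* .$$
Hence $t_n\{A_\theta(s)-\kappa(\theta)\psi_\theta(s)\}\to0$. Since $t_n|\psi_\theta(s)|\ge v(s)\ge1$, (2.3) follows. Lemma 3.2(i) and its constant $C_0$ do not depend on the choice of $(r_n)$, so neither does $\theta_0$. $\square$

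**Proof of Theorem 2.1.** Write $\tilde\zeta=\tilde\zeta_{r_n}$, $\eta=\eta_{r_n}$ and $\zeta^*=Z\sqrt\eta$. We show that each of (a) and (b) implies (H) together with
$$t_n\mathbb E\{(\tilde\zeta^k-\zeta^{*k})(1-\eta)^m\}\to0,\qquad k\ge1,\ m\ge0. \tag{3.8}$$
We then deduce (c) from (H) and (3.8), and (a) from (c). The implication from (c) to (b) is the case $f(x,y)=e^{i\theta x}$.

*Step 1: (a) implies (H) and (3.8).* Proposition 3.2 gives (H). Write $(W+r_n^2)^{-m-k/2}$ as a Gamma integral. Up to the factor $2/\Gamma(m+k/2)$, the left side of (3.8) equals
$$\int_0^\infty b_k(u/r_n)u^{2m}e^{-u^2}\frac{du}u=-\int_0^\infty B_k(u/r_n)\,d(u^{2m}e^{-u^2}).$$
For fixed $u$, $B_k(u/r_n)\to0$ by (3.1) and (3.7). By Lemma 3.2(i) and (ii), $|B_k(u/r_n)|\le C(1+u)^{2k+1}$. Dominated convergence gives (3.8).

*Step 2: (b) implies (H) and (3.8).* Consider the compound Poisson laws with jump measures $t_n\mathbb P(\zeta_{r_n}\in\cdot)$ and $t_n\mathbb P(\zeta^*\in\cdot)$. By (2.1), the ratio of their characteristic functions tends to one. The second law has mean zero and variance one. Every subsequence therefore has a further subsequence along which both laws converge to the same limit.

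If compound Poisson laws with jump measures $\nu_n$ converge, then $\int x(1+x^2)^{-1}\nu_n(dx)$ converges and $x^2(1+x^2)^{-1}\nu_n(dx)$ converges weakly, with limits determined by the limit law (Gnedenko and Kolmogorov, 1954, §19, Theorem 1). Consequently
$$\mathbb E\varphi(\zeta_r)-\mathbb E\varphi(Z\sqrt{\eta_r})=o(g(r)) \tag{3.9}$$
for every bounded continuous $\varphi$ with $\varphi(x)=\alpha x+\beta x^2+o(x^2)$ at zero.

The choices $\varphi(x)=\min(1,x^2)$ and $\varphi(x)=x/(1+x^2)$ give (3.3). For (3.4), take $\varphi$ between the indicators of $\{|x|>K\}$ and $\{|x|>K/2\}$, and use
$$\mathbb P(|Z|\sqrt{\eta_r}>K/2)\le4g(r)\,\mathbb E(Z^2;|Z|>K/2).$$

Now fix $z\in(-1/2,1/2)$ and put $r=r_n\sqrt{1+z}$. Apply (3.9) to $x^k$ multiplied by a continuous cutoff that equals one on $[-K,K]$. By Lemma 3.1, we may replace $\zeta_r$ by $\tilde\zeta_r$. Removing the cutoff then costs at most $C/(Kt_n)$, by the bound on the moment of order $k+1$. Letting $K\to\infty$ gives
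$$t_n\mathbb E\{\tilde\zeta_r^k-(Z\sqrt{\eta_r})^k\}\to0.$$
Since $(W+r^2)/(W+r_n^2)=1+z(1-\eta)$, this says that
$$F_n(z):=t_n\mathbb E\big[(\tilde\zeta^k-\zeta^{*k})\{1+z(1-\eta)\}^{-k/2}\big]\to0 .$$
The functions $F_n$ are analytic and uniformly bounded on the complex disc $|z|<1/2$. For $k\ge2$ this follows directly from (3.5). For $k=1$, use (3.5) together with
$$\{1+z(1-\eta)\}^{-1/2}=(1+z)^{-1/2}+O(\eta).$$
By Vitali's theorem, every Taylor coefficient of $F_n$ at zero tends to zero. This is (3.8).

*Step 3: (H) and (3.8) imply (c).* By (3.8), $t_n\mathbb E\{p(\tilde\zeta,\eta)-p(\zeta^*,\eta)\}\to0$ for every polynomial $p$. Define finite measures on $\mathbb R\times[0,1]$ by
$$\mu_n=t_n\mathbb E\{\tilde\zeta^2+\eta;\ (\tilde\zeta,\eta)\in\cdot\},\qquad\mu_n^*=t_n\mathbb E\{\zeta^{*2}+\eta;\ (\zeta^*,\eta)\in\cdot\}.$$
The difference of any two corresponding moments tends to zero, and $\int e^{|x|}d\mu_n^*\le C$. Every subsequence thus has a further subsequence along which $\mu_n^*$ converges, with all its moments, to a measure determined by its moments. By the method of moments, $\mu_n$ has the same weak limit.

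Any $f\in\mathcal F$ can be written as
$$f(x,y)=f(0,0)+\alpha x+\beta x^2+\gamma y+(x^2+y)f_0(x,y),$$
with $f_0$ bounded and continuous. Hence $t_n\mathbb E\{f(\tilde\zeta,\eta)-f(\zeta^*,\eta)\}\to0$. Since $t_n\mathbb P(\tilde X\ne X)\to0$, (2.2) follows.

*Step 4: (c) implies (a).* For real $\theta$ and $\lambda>0$, let
$$f_1(x,y)=\exp\Big\{\frac{i\theta x}{\sqrt{1-y}}-\frac{\lambda y}{1-y}\Big\},\qquad f_2(x,y)=\int_0^{(1-y)^{-1/2}}2uy\,e^{i\theta ux-u^2y}du .$$
Both extend continuously to $y=1$ and belong to $\mathcal F$. Moreover,
$$f_1(\zeta_r,\eta_r)=e^{i\theta X/r-\lambda W/r^2},\qquad\mathbb Ef_2(\zeta_r,\eta_r)=A_\theta(1/r).$$
Take $\lambda=1$ and $q^2=1+\theta^2/2$. Then (c) gives, as $s\downarrow0$,
$$\psi_\theta(s)=\Lambda(qs)+o(\Lambda(s)),\qquad A_\theta(s)=q^{-2}\Lambda(qs)+o(\Lambda(s)).$$
Thus $A_\theta(s)/\psi_\theta(s)\to(1+\theta^2/2)^{-1}$, which is $\kappa(\theta)$ for $T=Z$. Proposition 3.1 gives (a). $\square$

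**Proof of Lemma 3.2.** For $u\le s$ we have $e^{-u^2W}\le e\cdot e^{-u^2(W+s^{-2})}$. Together with (3.5), this shows that for $k\ge2$ and $s\le s_n$,
$$t_n\mathbb E(|s\tilde X|^ke^{-s^2W})+\int_0^st_n\mathbb E(|u\tilde X|^ke^{-u^2W})\frac{du}u\le(C_0k)^kv(s). \tag{3.10}$$
This proves (i) for $a_k$ with $k\ge2$.

For $k=1$, use $|\sqrt{1+w}\,e^{-w}-1|\le Cw/(1+w)$ to get
$$|a_1(s)-t_n\mathbb E\tilde\zeta_{1/s}|\le Ct_n\mathbb E(|\tilde\zeta_{1/s}|\eta_{1/s})\le Cv(s).$$
Hence $|a_1(s)|\le C\{1+v(s)\}$.

The remaining estimates rest on a comparison of two scales. For $k\ge1$ and $q\ge1$, the inequality $1-e^{-x}\le\sqrt x$ and the Cauchy–Schwarz inequality give
$$\begin{aligned}|a_k(s)-q^{-k}a_k(qs)|&=t_n\big|\mathbb E\{(s\tilde X)^ke^{-s^2W}(1-e^{-(q^2-1)s^2W})\}\big|\\&\le\sqrt{q^2-1}\,\{a_{2k}(s)\,sv'(s)\}^{1/2}.\end{aligned} \tag{3.11}$$
By (3.10) and the Cauchy–Schwarz inequality again,
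$$\int_\sigma^\tau\{a_{2k}(s)\,sv'(s)\}^{1/2}\frac{ds}s\le C\big[v(\tau)\{v(\tau)-v(\sigma)\}\big]^{1/2},\qquad\tau\le s_n. \tag{3.12}$$

Let $I(s)=\int_0^s|a_1(u)|\,du/u$, which is finite because $|\tilde X|\le K_n(W+\rho_n^2)^{1/2}$. Taking $q=2$ in (3.11) gives
$$I(s/2)\le I(s)/2+Cv(s).$$
The pointwise bound on $a_1$ gives $I(s)-I(s/2)\le C\{1+v(s)\}$. Adding these inequalities completes (i) for $a_1$.

Statement (ii) for $a_k$ follows from (3.11) with $s=1/r_n$ and $q=u$, and even holds with exponent $k+1$. Statement (iii) follows from (3.11), (i) and $sv'(s)\le2v(s)$.

For (iv), fix $q\ge2$. For large $n$ we have $v(q\tau)\le q^2L<v(s_n)$. By (3.11) and (3.12),
$$\int_\sigma^\tau|a_k(s)|\frac{ds}s\le\frac1q\int_\sigma^\tau|a_k(qs)|\frac{ds}s+Cq\sqrt{L\delta}.$$
By (i), the range $s\le\tau/q$ contributes at most $C(1+L)$ to the integral on the right. The rest of the range has logarithmic length at most $\log q$. There, (i) and (3.2) give
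$$|a_k(qs)|\le C\{1+L+q^2sv'(s)\}.$$
Therefore
$$\int_\sigma^\tau|a_k(s)|\frac{ds}s\le C\Big\{\frac{(1+L)(1+\log q)}q+q\delta+q\sqrt{L\delta}\Big\},$$
with $C$ independent of $q$ and $\delta$. Let $\delta\downarrow0$ and then $q\to\infty$.

Finally, $a_k^*$ is a fixed linear combination of the functions $t_n\mathbb E\{(s^2W)^je^{-s^2W}\}$, $1\le j\le k$. These are the functions $a_{2j}$ with $\tilde X$ replaced by $|Y|$. Since $\mathbb E\eta_r^{l/2}\le g(r)$ for $l\ge2$, the arguments above apply to them.

To obtain the uniformity in $k$ in (i), choose $\epsilon>0$ such that $|1-e^{-2h(z)}|\le1/2$ for $|z|\le\epsilon$. Cauchy's estimate gives
$$|Q_k(w)|e^{-w}\le k!\,\epsilon^{-k}we^{-w/2},$$
and (i) follows. $\square$

**Proof of Proposition 3.1.** Decrease $\theta_0$ so that $\kappa\ne0$ on $[-\theta_0,\theta_0]$. Fix $\theta$ in this interval and drop it from the notation $A_\theta,\psi_\theta,\kappa(\theta)$. Let $R$ be an independent variable with density $2ue^{-u^2}$ on $(0,\infty)$. Substituting $u=sV_n$ gives
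$$\mathbb E(e^{i\theta RT_n};V_n>0)=\mathbb E\int_0^\infty2sV_n^2e^{i\theta sS_n-s^2V_n^2}ds=\int_0^\infty n(1-\psi)^{n-1}dA. \tag{3.13}$$
Here $|dA|\le d\Lambda$ and $|1-\psi|\le1-\Lambda$.

Since $|A|\le\Lambda$, (2.3) implies that $\epsilon(s):=|\psi(s)-A(s)/\kappa|/\Lambda(s)\to0$ as $s\downarrow0$. Choose $s_0$ such that $\epsilon\le1/2$ on $(0,s_0]$. On this interval $|1-A/\kappa|\le1-\Lambda/2$.

The range $s>s_0$ contributes at most $n\{1-\Lambda(s_0)\}^{n-1}\to0$ to (3.13). On $(0,s_0]$, replacing $\psi$ by $A/\kappa$ costs at most
$$\int_0^{s_0}n^2(1-\Lambda/2)^{n-2}\epsilon\Lambda\,d\Lambda\to0 .$$
What remains is
$$\int_0^{s_0}n(1-A/\kappa)^{n-1}dA=\kappa\big[1-\{1-A(s_0)/\kappa\}^n\big]\to\kappa .$$
As $\mathbb P(V_n=0)\to0$, we obtain $\mathbb Ee^{i\theta RT_n}\to\mathbb Ee^{i\theta RT}$ for $|\theta|\le\theta_0$.

It follows that $(RT_n)$ is tight, and hence so is $(T_n)$. Any limit point $T'$ satisfies
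$$\int_0^\infty e^{-w/\theta^2}\big(\mathbb Ee^{i\sqrt wT'}-\mathbb Ee^{i\sqrt wT}\big)dw=0,\qquad0<\theta\le\theta_0 .$$
Uniqueness of Laplace transforms gives $T'\overset d=T$. $\square$

**Proof of Proposition 3.2.** Take a sample whose size is Poisson with mean $t=1/g(r)$, and denote its sums by $S$ and $V^2$. As $r\to\infty$, we have $S/V\xrightarrow{d}T$ and $\mathbb P(V=0)\to0$. By (3.1),
$$\mathbb Ee^{-V^2/r^2}=e^{-t\Lambda(1/r)}\ge e^{-2},$$
so that $\mathbb P(V\le2r)\ge e^{-2}-e^{-4}>1/10$. Choose $J_0\ge1$ with $\mathbb P(|T|\ge J_0)<1/20$. For large $r$, the event
$$\mathcal E=\{0<V\le2r,\ |S|\le2J_0r\}$$
has probability at least $1/20$.

Let $K\ge4J_0$. Let $M$ count the observations with $|\zeta_r|>K$, and put $p=\mathbb EM=t\mathbb P(|\zeta_r|>K)$. Adding one such observation to a sample in $\mathcal E$ produces a ratio of modulus at least
$$\frac{K(W+r^2)^{1/2}-2J_0r}{(W+4r^2)^{1/2}}\ge\frac K4 .$$
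The Mecke formula for Poisson samples thus gives $\mathbb E(M;|S/V|\ge K/4)\ge p/20$. By the Cauchy–Schwarz inequality,
$$p^2/400\le(p+p^2)\,\mathbb P(|S/V|\ge K/4).$$
Choose $J_1\ge4J_0$ with $\mathbb P(|T|\ge J_1/4)<1/800$. We conclude that
$$\limsup_{r\to\infty}p\le800\,\mathbb P(|T|\ge K/4),\qquad K\ge J_1. \tag{3.14}$$

In particular, for large $r$,
$$t\mathbb P(|X|>2J_1r)\le t\mathbb P(|\zeta_r|>J_1)+t\mathbb P(W>r^2)\le C. \tag{3.15}$$
Delete the observations with $|X|>2J_1r$, and denote the remaining sums by $\hat S$ and $\hat V^2$. The event that nothing is deleted has probability at least $e^{-C}$ and is independent of $\hat V$. Also $\mathbb P(\hat V\le2r)>1/10$. Thus, with probability at least $e^{-C}/10$, nothing is deleted and $V\le2r$. Tightness of $S/V$ now gives a constant $J_2$ with
$$\liminf_{r\to\infty}\mathbb P(|\hat S|\le J_2r)>0. \tag{3.16}$$

The variable $\hat S/r$ is compound Poisson with jumps bounded by $2J_1$. If its variance tended to infinity along a sequence, the central limit theorem would contradict (3.16). Its variance is therefore bounded. By (3.16) and Chebyshev's inequality, its mean is bounded too. Together with (3.15), this gives
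$$\mathbb E\min(1,X^2/r^2)+|\mathbb E(X/r;|X|\le2J_1r)|\le Cg(r).$$
Now (3.3) follows from $|\zeta_r|\le|X|/r$ and
$$\big|\zeta_r\mathbf 1\{|\zeta_r|\le1\}-(X/r)\mathbf 1\{|X|\le2J_1r\}\big|\le\eta_r+C\min(1,X^2/r^2).$$
Finally, (3.4) follows from (3.14) for $K\ge J_1$, and from (3.3) for $K<J_1$. $\square$

**Proof of Proposition 3.3.** Condition (H) holds by Proposition 3.2. Fix $\lambda>0$ and take a sample whose size is Poisson with mean $\lambda t_n$. Let $S$, $\tilde S$ and $V^2$ be the sums of the $X_i$, $\tilde X_i$ and $Y_i^2$. Then $\mathbb P(\tilde S\ne S)\to0$ and $S/V\xrightarrow{d}T$. Also $V/\rho_n\to\infty$ in probability, because $\mathbb Ee^{-V^2/\rho_n^2}=e^{-\lambda v(s_n)}\to0$.

*Step 1: moment identities.* Define the Bell polynomials $\Pi_k$ by
$$\exp\Big(\sum_{j\ge1}x_j\frac{z^j}{j!}\Big)=\sum_{k\ge0}\Pi_k(x_1,\ldots,x_k)\frac{z^k}{k!}.$$
Thus $\Pi_k$ equals $x_k$ plus monomials of degree at least two in $x_1,\ldots,x_{k-1}$. Apply the compound Poisson formula to $\mathbb Ee^{zs\tilde S-s^2V^2}$ and to $\mathbb E\exp(-s^2V^2e^{-2h(z)})$. Comparing coefficients gives
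$$\begin{aligned}\mathbb E\{(s\tilde S)^ke^{-s^2V^2}\}&=e^{-\lambda v(s)}\,\Pi_k(\lambda a_1(s),\ldots,\lambda a_k(s)),\\ \mathbb E\{Q_k(s^2V^2)e^{-s^2V^2}\}&=e^{-\lambda v(s)}\,\Pi_k(\lambda a_1^*(s),\ldots,\lambda a_k^*(s)).\end{aligned} \tag{3.17}$$
Split the range of $s$ according to the integer part of $v(s)$. For $a=a_j$ or $a_j^*$, $m\ge0$ and $L\ge0$, Lemma 3.2(i) gives
$$\int_{\{s\le s_n,\ v(s)\ge L\}}e^{-\lambda v}(1+v)^m|a|\frac{ds}s\le C\sum_{l\ge\lfloor L\rfloor}e^{-\lambda l}(l+2)^{m+1}. \tag{3.18}$$

Put
$$G_k=\int_0^{s_n}(s\tilde S)^ke^{-s^2V^2}\frac{ds}s,\qquad G_k^*=\int_0^{s_n}Q_k(s^2V^2)e^{-s^2V^2}\frac{ds}s .$$
The integral $\int_0^{s_n}s^{k-1}e^{-s^2V^2}ds$ lies between two positive constant multiples of $(V^2+\rho_n^2)^{-k/2}$. Hence $G_k^2\le CG_{2k}$. By (3.17), Lemma 3.2(i) and (3.18) with $L=0$, we have $\mathbb EG_{2k}\le C$. Thus $G_k$ is uniformly integrable in $n$, while $G_k^*$ is bounded.

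On $\{V>0,\ \tilde S=S\}$,
$$G_k=\Big(\frac SV\Big)^k\int_0^{V/\rho_n}u^{k-1}e^{-u^2}du,\qquad G_k^*=\int_0^{V/\rho_n}Q_k(u^2)e^{-u^2}\frac{du}u .$$
In view of (3.6), both $\mathbb EG_k$ and $\mathbb EG_k^*$ tend to $\frac12\Gamma(k/2)\mathbb ET^k$. By Fubini's theorem and (3.17), for every $\lambda>0$,
$$\int_0^{s_n}e^{-\lambda v}\{\Pi_k(\lambda a_1,\ldots,\lambda a_k)-\Pi_k(\lambda a_1^*,\ldots,\lambda a_k^*)\}\frac{ds}s\to0. \tag{3.19}$$

*Step 2: induction on $k$.* Suppose that (3.7) holds for all smaller indices and all $L$. For $k=1$ this assumption is empty. The expression in braces in (3.19) is $\lambda b_k$ plus a finite sum of terms. Each of these terms is a constant times some $b_j$ with $j<k$, times a nonempty product of functions $a_l$ and $a_l^*$.

Over $\{v\le L\}$, the integral of such a term tends to zero. To see this, bound $b_j$ by the induction hypothesis, integrate one other factor using Lemma 3.2(i), and bound the remaining factors pointwise. Over $\{v>L\}$, the integral tends to zero as $L\to\infty$, uniformly in $n$, by (3.18). Therefore
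$$\int_0^{s_n}e^{-\lambda v(s)}b_k(s)\frac{ds}s\to0\qquad\text{for every }\lambda>0. \tag{3.20}$$

*Step 3: inversion.* Let $\varphi$ be continuous with compact support in $[0,\infty)$. Then $e^x\varphi(x)$ is a uniform limit of polynomials in $e^{-x}$. Since $\int_0^{s_n}e^{-v}|b_k|\,ds/s\le C$, (3.20) implies
$$\int_0^{s_n}\varphi(v(s))\,b_k(s)\frac{ds}s\to0. \tag{3.21}$$
Fix $\delta>0$. For integers $0\le l\le L/\delta$, let $\varphi_l$ equal one on $[0,l\delta]$, vanish on $[(l+1)\delta,\infty)$, and be linear in between. If $l\delta\le v(s)<(l+1)\delta$, then $B_k(s)$ differs from the integral in (3.21), taken with $\varphi=\varphi_l$, by at most
$$\int_{\{l\delta\le v(u)\le(l+1)\delta\}}|b_k(u)|\frac{du}u .$$
Let $n\to\infty$ and then $\delta\downarrow0$. Lemma 3.2(iv) shows that $\sup_{v(s)\le L}|B_k(s)|\to0$ for every $L$.

Finally, for $0<\epsilon\le\log2$ and $v(s)\le L$, Lemma 3.2(iii) gives
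$$|b_k(s)|\le\epsilon^{-1}|B_k(se^\epsilon)-B_k(s)|+C\sqrt\epsilon ,$$
and $v(se^\epsilon)\le4L$. Letting $n\to\infty$ and then $\epsilon\downarrow0$ completes the induction. $\square$

**Proof of Corollary 2.1.** Since $V_n\to\infty$ almost surely, $d_n\to\infty$ along the subsequence. For real $\theta$ and $\lambda>0$, put
$$\chi_n=\mathbb Ee^{i\theta X/d_n-\lambda W/d_n^2},\qquad\chi_n^*=\mathbb Ee^{-(\theta^2/2+\lambda)W/d_n^2}.$$
Applying (c) to $f_1$ gives $\chi_n-\chi_n^*=o(g(d_n))$. Both numbers have modulus at most $1-\min(1,\lambda)g(d_n)$. Hence $\chi_n^n-(\chi_n^*)^n\to0$, that is,
$$\mathbb Ee^{i\theta U_1-\lambda U_2^2}=\mathbb Ee^{-(\theta^2/2+\lambda)U_2^2}.$$
These transforms determine the joint law. $\square$

For the last two corollaries we use the equivalence
$$Y\in\mathrm{DAN}\iff\mathbb E\eta_r^2=o(g(r)). \tag{3.22}$$
To verify it, note that $g(r)$ is comparable to $\mathbb P(|Y|>r)+r^{-2}\ell_Y(r)$. So $Y\in\mathrm{DAN}$ is equivalent to $\mathbb P(|Y|>r)=o(g(r))$. Now use (3.1) and
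$$\tfrac14\mathbb P(|Y|>r)\le\mathbb E\eta_r^2\le\epsilon^2g(r)+\mathbb P(|Y|>\epsilon r),\qquad\epsilon>0.$$
Also, for bounded continuous $\varphi$, the function $y^2\varphi(x/\sqrt y)$, extended by zero at $y=0$, belongs to $\mathcal F$. Thus (a) implies
$$\mathbb E\big[\eta_r^2\{\varphi(X/|Y|)-\mathbb E\varphi(Z)\};\,Y\ne0\big]=o(g(r)). \tag{3.23}$$

**Proof of Corollary 2.2.** If (a) holds, take a nonzero $\varphi\ge0$ supported in $I$. Then (3.22) and (3.23) give $Y\in\mathrm{DAN}$.

It remains to consider $Y\in\mathrm{DAN}$. In that case $V_n/d_n\to1$ in probability, for constants satisfying $n\ell_Y(d_n)/d_n^2\to1$ and $d_{n+1}/d_n\to1$. So (a) is equivalent to $S_n/d_n\xrightarrow{d}N(0,1)$. By the classical criterion (Feller, 1971, Section XVII.5), this holds exactly when $\ell_X$ is slowly varying, $\mathbb EX=0$ and $n\ell_X(d_n)/d_n^2\to1$. Since $\ell_Y$ is slowly varying and both functions are monotone, these are the stated conditions. $\square$

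**Proof of Corollary 2.3.** If $\xi\sim N(0,1)$, then (b) holds with zero error. If (a) holds and $Y\notin\mathrm{DAN}$, then (3.22) and (3.23) give $\mathbb E\varphi(\xi)=\mathbb E\varphi(Z)$ for every bounded continuous $\varphi$. Hence $\xi\sim N(0,1)$.

Now let $Y\in\mathrm{DAN}$, and let $\chi$ be the characteristic function of $\xi$. Condition (b) reads
$$\mathbb E\{\chi(\theta\sqrt{\eta_r})-e^{-\theta^2\eta_r/2}\}=o(g(r)).$$
By (3.22), $\eta_r\to0$ in probability under the probability measures $\eta_r\,d\mathbb P/g(r)$. If $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$, then $\{\chi(\theta\sqrt y)-e^{-\theta^2y/2}\}/y$ is bounded and tends to zero as $y\downarrow0$. So (b) holds.

Conversely, assume (b) with $\theta=1$. As $u\to0$,
$$\{1-\operatorname{Re}\chi(u)\}/u^2\to\mathbb E\xi^2/2\in[0,\infty].$$
Taking real parts in (b) therefore gives $\mathbb E\xi^2=1$. Taking imaginary parts then gives $\mathbb E\xi\cdot\mathbb E\sqrt{\eta_r}=O(g(r))$. Since $\mathbb E\sqrt{\eta_r}/g(r)\to\infty$, we conclude that $\mathbb E\xi=0$. $\square$

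## References

Breiman, L. (1965). On some limit theorems similar to the arc-sin law. *Theory of Probability and Its Applications*, 10:323–331.

Chistyakov, G. P. and Götze, F. (2004). Limit distributions of Studentized means. *The Annals of Probability*, 32:28–77.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Fuchs, A., Joffe, A., and Teugels, J. (2001). Expectation of the ratio of the sum of squares to the square of the sum: exact and asymptotic results. *Theory of Probability and Its Applications*, 46:243–255.

Gao, L., Shao, Q.-M., and Shi, J. (2022). Refined Cramér-type moderate deviation theorems for general self-normalized sums with applications to dependent random variables and winsorized mean. *The Annals of Statistics*, 50:673–697.

Giné, E., Götze, F., and Mason, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? *The Annals of Probability*, 25:1514–1531.

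Gnedenko, B. V. and Kolmogorov, A. N. (1954). *Limit Distributions for Sums of Independent Random Variables*. Addison-Wesley.

Kevei, P. and Mason, D. M. (2016). On the Breiman conjecture. *Proceedings of the American Mathematical Society*, 144:4043–4053.

Lenzi (2026). Breiman's conjecture and normalized jumps of subordinators. arXiv:2608.24616.

Li, X., Liu, S.-H., Shao, Q.-M., Shi, H., and Xu, J.-Y. (2026). Necessary and sufficient conditions for the self-normalized central limit theorem for independent triangular arrays. arXiv:2611.08137.

Liu, S.-H., Shao, Q.-M., and Xu, J.-Y. Cramér-type moderate deviation for general self-normalized non-linear statistics. Manuscript.

Logan, B. F., Mallows, C. L., Rice, S. O., and Shepp, L. A. (1973). Limit distributions of self-normalized sums. *The Annals of Probability*, 1:788–809.

Mason, D. M. and Zinn, J. (2005). When does a randomly weighted self-normalized sum converge in distribution? *Electronic Communications in Probability*, 10:70–81.

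Shao, Q.-M. (2018). On necessary and sufficient conditions for the self-normalized central limit theorem. *Science China Mathematics*, 61:1741–1748.

Shao, Q.-M. and Zhou, W.-X. (2016). Cramér type moderate deviation theorems for self-normalized processes. *Bernoulli*, 22:2029–2079.
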